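# Shifting the Univariate Loss for Multi-Label Ranking: Consistency with Optimal Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-label rankers are trained with convex surrogates of the (partial) ranking loss. For $c$ labels and $n$ samples, Wu, Li, Xu and Zhu proved an $O(\sqrt{c/n})$ error bound for an inconsistent reweighted univariate surrogate, and asked whether a consistent surrogate can have a tight bound. Covering-number methods replace $\sqrt c$ by a polylogarithm of $nc$. We show that the exact order is $\sqrt{\nu/n}$, where $\nu\le2$ is the mean of $1/k+1/(c-k)$ and $k$ is the number of relevant labels. We then answer the question. Among reweighted univariate losses, we characterize consistency and show that it forces a generalization gap of order $\sqrt{c/n}$. Minimizing over one shift per example avoids this. The resulting convex loss has a regret bound independent of $c$, and its learning algorithm is minimax optimal on well-specified distributions.

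## 1 Introduction

In Multi-Label Ranking (MLR), a predictor scores $c$ labels and is charged the fraction of relevant–irrelevant pairs that it orders wrongly. This loss is discontinuous, so algorithms minimize a convex surrogate. Pairwise surrogates cost $O(c^2)$ per example, and the usual ones are inconsistent [2]. Univariate surrogates cost $O(c)$, and one of them, $L_{u_2}$, is consistent [3].

Wu, Li, Xu and Zhu [1] compared these surrogates for kernel predictors of norm at most $\Lambda$ and features of norm at most $r$. Their main guarantee (Theorem 2 there) concerns an inconsistent reweighted loss $L_{u_3}$. If the base loss is $\rho$-Lipschitz and bounded by $B$, then with probability $1-\delta$ the ranking risk satisfies
$$R^r(f)\le \hat R_{u_3}(f)+4\sqrt2\,\rho\Lambda r\sqrt{\frac cn}+6B\sqrt{\frac{\ln(2/\delta)}{2n}}. \tag{1}$$
Their bound for the consistent loss is of order $c/\sqrt n$. They left open whether one loss can be consistent and also give a tight bound.

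General results on vector-valued learning replace $\sqrt c$ in (1) by a polylogarithm of $nc$ [4, 5]; see also [6, 7]. When each instance has $k\le c/2$ relevant labels, the best previous order known to us is $\min\{\sqrt{c/k},\operatorname{polylog}(nc)\}/\sqrt n$. We prove
$$R^r(f)\le \frac12\hat R_{u_3}(f)+\rho\Lambda r\sqrt{\frac{\hat\nu}{n}}+3\sqrt{\frac{\ln(2/\delta)}{2n}}, \tag{2}$$
where $\hat\nu\le 2$ is the sample mean of $1/k+1/(c-k)$. For fixed $k$ the order is thus $1/\sqrt{kn}$. For the hinge loss, the middle term is optimal within a factor of 2.

We also answer the open question. The answer is negative within the reweighted family of [1], and positive for a *shifted univariate loss* $L_{sh}$. This loss satisfies $Reg^{pr}\le\sqrt{2Reg_{sh}}$ for every distribution. On well-specified distributions its algorithm has ranking regret $O((\Lambda^2r^2\nu/n)^{1/4})$, and for large $n$ no learner does better. Table 1 collects the comparison.

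**Table 1.** Summary of the results. The gap is the worst-case uniform generalization gap with $k\le c/2$ relevant labels, for fixed $\Lambda$, $r$ and base loss. The regret constant is the best $C$ in $Reg^{pr}\le C\sqrt{Reg_L}$ over all distributions, for the logistic base loss.

| Loss | Gap in [1] | Gap in this paper | Regret constant | Cost |
|---|---|---|---|---|
| $L_{pa}$ | $O(\sqrt{c/n})$ | $\Theta(1/\sqrt{kn})$ | inconsistent [2] | $O(c^2)$ |
| $cL_{u_1}$ | $O(c/\sqrt n)$ | $\Theta(\sqrt{c/n})$ | inconsistent [1] | $O(c)$ |
| $cL_{u_2}$ | $O(c/\sqrt n)$ | $\Theta(\sqrt{c/n}/k)$ | $\Theta(\sqrt c)$ | $O(c)$ |
| $L_{u_3}$ | $O(\sqrt{c/n})$ | $\Theta(1/\sqrt{kn})$ | inconsistent [1] | $O(c)$ |
| $L_{u_4}$ | $O(c/\sqrt n)$ | $\Theta(\sqrt{c/n}/k)$ | inconsistent [1] | $O(c)$ |
| $L_{sh}$ | – | $O(\ln c/\sqrt n)$ | $\le\sqrt2$ | $O(c)$ per bisection step |

The proof of (2) replaces the norm constraint by a quadratic penalty before applying contraction. The penalty splits over labels, so scalar contraction suffices. The regret bound holds because the weight required for consistency also makes $L_{sh}$ 1-smooth in the $\ell_\infty$ norm.

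Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 defines the losses and algorithms. Section 5 states the results, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Work

**Consistency.** Gao and Zhou [2] proved the inconsistency of common pairwise surrogates. Dembczyński et al. [3] proved a regret bound for $L_{u_2}$, whose constant is $O(\sqrt c)$ in the normalization of Table 1. Wu et al. [1] found a necessary condition for the consistency of reweighted univariate losses. The label-independent bounds of Mao et al. [8] exclude the (partial) ranking loss.

**Generalization analysis.** Bound (1) uses Maurer's vector-contraction inequality [9]. The conference version of [1] and Wang et al. [10] refine such bounds using the number of relevant labels. For losses that are Lipschitz in $\ell_\infty$, Lei et al. [4] and L. Wu et al. [5] obtain $O(\log^2(nc)/\sqrt n)$, which applies to $L_{pa}$ and $L_{u_3}$. Zhang and Zhang [6, 7] develop multi-label contraction inequalities and obtain bounds independent of $c$ up to logarithms. The fast rates in [5, 7] use strong convexity or smoothness, and our results do not subsume them.

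Our loss builds on known constructions. Shifting sigmoids until they sum to a fixed $k$ is the order-preserving projection of Amos et al. [11]. For fixed $k$, our loss is a multiple of the associated Fenchel–Young loss [12]. Deriving regret bounds from smoothness is also an established idea [13]. Here $k$ varies with the observed label vector. Our contribution is to show that a suitable weighting remains consistent across all values of $k$, with a constant independent of $c$.

## 3 Preliminaries

**Notations.** We write $[\![\cdot]\!]$ for the indicator, $\mathbf 1$ for the all-ones vector and $\mathbf e_i$ for the standard basis vectors. The letter $C$ denotes an absolute constant that may change between occurrences. Theorem numbers for [1] refer to its May 2021 arXiv version.

### 3.1 Problem Setting

Let $c\ge2$. Let $\mathcal Y$ be $\{-1,+1\}^c$ without the two constant vectors, on which the ranking loss is undefined. For $y\in\mathcal Y$, let $S_y^+$ and $S_y^-$ be the sets of relevant and irrelevant labels. With $k=|S_y^+|$, put
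$$\alpha_y=\frac1{k(c-k)},\qquad \nu_y=\nu_k=c\,\alpha_y=\frac1k+\frac1{c-k}\in\Big[\frac4c,\,2\Big].$$
The sample $S=\{(x_i,y_i)\}_{i=1}^n$ is drawn from a distribution $P$ on $\mathcal X\times\mathcal Y$. We set $\bar\nu=\mathbb E\,\nu_y$ and $\hat\nu=\frac1n\sum_i\nu_{y_i}$. A predictor is a map $f:\mathcal X\to\mathbb R^c$. When $x$ is fixed, we also write $f$ for its score vector.

### 3.2 Evaluation Measures

Let $\chi(u)=[\![u<0]\!]+\frac12[\![u=0]\!]$. The ranking loss and the partial ranking loss are
$$L^r(f,y)=\alpha_y\sum_{(p,q)\in S_y^+\times S_y^-}[\![f_p\le f_q]\!],\qquad L^{pr}(f,y)=\alpha_y\sum_{(p,q)\in S_y^+\times S_y^-}\chi(f_p-f_q).$$

### 3.3 Risk and Regret

A loss $L$ has risk $R_L(f)=\mathbb E\,L(f(x),y)$ and empirical risk $\hat R_L(f)$. Its regret is $Reg_L(f)=R_L(f)-\inf_gR_L(g)$, where $g$ ranges over all measurable predictors. We abbreviate these as $R^r$, $Reg^{pr}$, $\hat R_{u_3}$ and so on. A surrogate is *consistent* if $Reg_L\to0$ implies $Reg^{pr}\to0$ for every $P$. Its *generalization gap* over a class $\mathcal F$ is
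$$\Gamma_n(L)=\mathbb E_S\sup_{f\in\mathcal F}\big(R_L(f)-\hat R_L(f)\big).$$

## 4 Methods

### 4.1 Surrogate Losses

For a base loss $\ell$, the pairwise and reweighted univariate losses are
$$L_{pa}(f,y)=\alpha_y\sum_{(p,q)\in S_y^+\times S_y^-}\ell(f_p-f_q),\qquad L_u(f,y)=\sum_{j=1}^c\beta_{y,j}\,\ell(y_jf_j).$$
The vector $\beta_y$ equals $\beta_y^+>0$ on $S_y^+$ and $\beta_y^->0$ on $S_y^-$. The four cases studied in [1] are:

| | $L_{u_1}$ | $L_{u_2}$ | $L_{u_3}$ | $L_{u_4}$ |
|---|---|---|---|---|
| $\beta_y^+$ | $1/c$ | $\alpha_y$ | $1/k$ | $1/\min\{k,c-k\}$ |
| $\beta_y^-$ | $1/c$ | $\alpha_y$ | $1/(c-k)$ | $1/\min\{k,c-k\}$ |

We take the logistic loss in base 2, $\ell(z)=\log_2(1+2^{-z})$, so that it is 1-Lipschitz with $\ell(0)=1$. Let $\sigma(z)=1/(1+2^{-z})$. The **shifted univariate loss** is
$$L_{sh}(f,y)=\min_{b\in\mathbb R}\ \nu_y\sum_{j=1}^c\log_2\big(1+2^{-y_j(f_j+b)}\big)=\min_{b\in\mathbb R}\ cL_{u_2}(f+b\mathbf 1,y). \tag{3}$$
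The minimizer $b(f,y)$ is the unique solution of
$$\sum_{j=1}^c\sigma(f_j+b)=|S_y^+|. \tag{4}$$
It lies in the interval $\log_2\frac{k}{c-k}-[\min_jf_j,\max_jf_j]$ and can be found by bisection. Prediction requires no shift.

### 4.2 Learning Algorithms

Let $\Phi:\mathcal X\to\mathbb H$ be the feature map of a kernel. For $W=(w_1,\dots,w_c)\in\mathbb H^c$, put $f_W(x)=(\langle w_j,\Phi(x)\rangle)_{j\le c}$ and $\|W\|^2=\sum_j\|w_j\|^2$. As in [1], the hypothesis class is $\mathcal F=\{f_W:\|W\|\le\Lambda\}$, and each loss is minimized with a quadratic regularizer. For the new loss the algorithm is
$$\mathcal A^{sh}:\quad\min_{W\in\mathbb H^c}\ \hat R_{sh}(f_W)+\lambda\|W\|^2 .$$

## 5 Theoretical Analyses

We first determine the generalization gaps. We then study consistency and derive the optimal rate for the ranking regret.

### 5.1 Generalization Analyses

**Assumption 1 (Standing assumptions).**

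1. The sample is i.i.d., and $\|\Phi(x)\|\le r$ for all $x$.
2. The base loss $\ell:\mathbb R\to[0,\infty)$ is convex and non-increasing, with $\ell(0)=1$ and $\rho_0:=1-\ell(1)>0$.

The next two lemmas are proved in Appendix A.1.

**Lemma 1 (Properties of the shifted loss).** *The function $L_{sh}(\cdot,y)$ is convex and infinitely differentiable, and:*

1. $\partial_jL_{sh}(f,y)=\nu_y\big(\sigma(f_j+b(f,y))-[\![y_j=1]\!]\big)$;
2. $\|\nabla L_{sh}\|_1\le4$ *and* $\|\nabla L_{sh}\|_2^2\le4\nu_y$;
3. $L_{sh}(f+v,y)\le L_{sh}(f,y)+\langle\nabla L_{sh}(f,y),v\rangle+\frac12\|v\|_\infty^2$ *for all* $v\in\mathbb R^c$.

**Lemma 2 (Comparison of the losses).** *Let $\mathcal L=\{cL_{u_1},cL_{u_2},L_{u_3},L_{u_4}\}$, with $L_{sh}$ added when $\ell$ is logistic. Every $L\in\mathcal L$ satisfies*
$$L^{pr}(f,y)\le L^r(f,y)\le L_{pa}(f/2,y)\le\tfrac12L(f,y).$$

Our first main result improves each of the three terms in (1).

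**Theorem 1 (Learning guarantee for the ranking loss).** *Let $\ell$ be $\rho$-Lipschitz and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $f\in\mathcal F$ and all $L\in\mathcal L$,*
$$R^{pr}(f)\le R^r(f)\le\frac12\hat R_L(f)+\rho\Lambda r\sqrt{\frac{\hat\nu}n}+3\sqrt{\frac{\ln(2/\delta)}{2n}}.$$
*The same statement holds with the first two terms replaced by $\hat R_{pa}(f)+2\rho\Lambda r\sqrt{\hat\nu/n}$.*

The proof is in Appendix A.2. The theorem also improves Theorems 1 and 3 of [1], whose complexity terms are of order $c/\sqrt n$. All the univariate losses therefore share one complexity term for the ranking risk. They differ in how well their own risks can be estimated.

**Theorem 2 (Generalization gaps).** *If $\ell$ is $\rho$-Lipschitz, then*
$$\Gamma_n(L_{pa})\le2\rho\Lambda r\sqrt{\bar\nu/n},\qquad\Gamma_n(L_u)\le2\rho\Lambda r\sqrt{\mathbb E\|\beta_y\|_2^2/n}.$$

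This is also proved in Appendix A.2. For $L_{u_3}$ we have $\|\beta_y\|_2^2=\nu_y$, and for $cL_{u_2}$ we have $\|\beta_y\|_2^2=c\nu_y^2$. These orders are exact for every $c$ and $k$.

**Theorem 3 (Matching lower bounds).** *Let $d\ge n\ge2\Lambda^2r^2$, take the linear kernel on the ball of radius $r$ in $\mathbb R^d$, and fix $y\in\mathcal Y$. Let $x$ be uniform on $\{r\mathbf e_1,\dots,r\mathbf e_d\}$ and always have label $y$. Then*
$$\Gamma_n(L_{pa})\ge\Big(1-\frac nd\Big)\rho_0\Lambda r\sqrt{\frac{\nu_y}n},\qquad\Gamma_n(L_u)\ge\Big(1-\frac nd\Big)\rho_0\Lambda r\frac{\|\beta_y\|_2}{\sqrt n}.$$
*Moreover, for every sample,*
$$\sup_{f\in\mathcal F}\Big(R^{pr}-\tfrac12\hat R_{u_3}\Big)(f)\ge\frac{\rho_0\Lambda r}2\sqrt{\frac{\nu_y}n}-\frac nd,\qquad\sup_{f\in\mathcal F}\big(R^{pr}-\hat R_{pa}\big)(f)\ge\rho_0\Lambda r\sqrt{\frac{\nu_y}n}-\frac nd.$$

The proof is in Appendix A.3. For the hinge loss $\rho=\rho_0=1$. As $d\to\infty$, these lower bounds are then half of the corresponding complexity terms in Theorems 1 and 2.

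The shift couples the coordinates of $L_{sh}$, so Theorem 2 does not cover it. We use the following general result, which replaces the factor $\log^2(nc)$ of [4, 5] by $\ln c$ for the class $\mathcal F$.

**Theorem 4 (Gap of $\ell_\infty$-Lipschitz losses).** *If $L(\cdot,y)$ is $\mu$-Lipschitz in $\|\cdot\|_\infty$ for every $y$, then*
$$\Gamma_n(L)\le C\mu\Lambda r\,\frac{\ln c}{\sqrt n}.$$
*In particular, this holds for $L_{sh}$ with $\mu=4$.*

The proof is in Appendix A.4.

### 5.2 Consistency Analyses

Theorem 4 of [1] shows that consistency of $L_u$ requires $\beta_y^+\beta_y^-\propto\alpha_y^2$. The exact condition is stronger. All proofs for this subsection are in Appendix B.

**Theorem 5 (Characterization of consistent reweightings).** *Let $c\ge3$, and let $\ell$ be the exponential, logistic or squared hinge loss. Then $L_u$ is consistent if and only if there are constants $\gamma^+,\gamma^->0$ such that $\beta_y^+=\gamma^+\alpha_y$ and $\beta_y^-=\gamma^-\alpha_y$ for all $y\in\mathcal Y$.*

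**Corollary 1 (The cost of consistency by reweighting).** *In the setting of Theorem 5, suppose that $L_u$ is consistent and $L_u\ge L^r$. For every $n\ge2\Lambda^2r^2$ there is a distribution on which, with the linear kernel,*
$$\Gamma_n(L_u)\ge\tfrac15\rho_0\Lambda r\sqrt{c/n}.$$

By Theorem 4, the shifted loss avoids this lower bound. It is nevertheless consistent.

**Theorem 6 (Regret bound for $L_{sh}$).** *For every $c\ge2$, every distribution and every measurable $f$,*
$$Reg^{pr}(f)\le\sqrt{2\,Reg_{sh}(f)}.$$

This constant does not come from scaling the loss up. We have $L_{sh}\le cL_{u_2}$ pointwise, and the $O(\sqrt c)$ constant of [3] for the larger loss cannot be improved.

**Proposition 1 (Regret constant of $L_{u_2}$).** *Let $\ell$ be logistic and let $c\ge4$ be even. There are $P$ and $f$ with $Reg^{pr}(f)\ge\frac14$ and $c\,Reg_{u_2}(f)\le\frac6{c-1}$.*

Our second main result bounds the ranking regret of $\mathcal A^{sh}$. Let $A_\Lambda=\inf_{f\in\mathcal F}Reg_{sh}(f)$ be the approximation error. We call $P$ *well-specified* if $A_\Lambda=0$.

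**Theorem 7 (Learning guarantee and minimax optimality of $\mathcal A^{sh}$).**

1. *For every $P$ and all $\lambda,\Lambda>0$, the output $\hat f$ of $\mathcal A^{sh}$ satisfies*
$$\mathbb E\,Reg^{pr}(\hat f)\le\sqrt{2\Big(A_\Lambda+\lambda\Lambda^2+\frac{4r^2\bar\nu}{\lambda n}\Big)}.$$
*If the kernel's function space is dense in $L^1(P_x)$, $\lambda\to0$ and $n\lambda\to\infty$, then $\mathbb E\,Reg^{pr}(\hat f)\to0$.*

2. *Take the linear kernel on the ball of radius $r$ in $\mathbb R^d$. For $1\le k<c$, let $\mathcal P_k$ be the set of well-specified distributions with $\bar\nu\le\nu_k$. Suppose that $d\ge n\ge\nu_k\max\{\Lambda^2r^2,\ 4c^2/(\Lambda^2r^2)\}$. Then*
$$\frac1{610}\Big(\frac{\Lambda^2r^2\nu_k}n\Big)^{1/4}\le\inf_{\hat f}\sup_{P\in\mathcal P_k}\mathbb E\,Reg^{pr}(\hat f)\le3\Big(\frac{\Lambda^2r^2\nu_k}n\Big)^{1/4}.$$
*The infimum is over all learning algorithms. The upper bound is achieved by $\mathcal A^{sh}$ with $\lambda=(2r/\Lambda)\sqrt{\nu_k/n}$.*

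## 6 Conclusion and Discussion

At a fixed norm bound $\Lambda$, the complexity of multi-label ranking is governed by $1/k+1/(c-k)$ and does not grow with the number of labels. Reweighting alone cannot combine this with consistency. One shift per example gives a consistent loss with a minimax optimal algorithm.

As in the earlier bounds, the norm $\Lambda$ needed to fit a given dataset may itself grow with $c$. We have not determined whether $\ln c$ is the exact order in Theorem 4, nor the minimax rate for samples smaller than Theorem 7 requires. We have not evaluated $\mathcal A^{sh}$ experimentally.

## Appendix A: Generalization Analyses

Write $z_i=\Phi(x_i)$, let $\epsilon_i$ be independent uniform signs, and set
$$\hat{\mathfrak R}(L)=\frac1n\,\mathbb E_\epsilon\sup_{f\in\mathcal F}\sum_i\epsilon_iL(f(x_i),y_i).$$
We use two standard facts [14, Theorem 3.3 and its proof]. First, $\Gamma_n(L)\le2\,\mathbb E\hat{\mathfrak R}(L)$. Second, if $L$ takes values in $[0,1]$, then with probability at least $1-\delta$,
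$$R_L(f)\le\hat R_L(f)+2\hat{\mathfrak R}(L)+3\sqrt{\ln(2/\delta)/(2n)}\quad\text{for all }f\in\mathcal F. \tag{5}$$

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The derivative of $z\mapsto\ell(y_jz)$ is $\sigma(z)-[\![y_j=1]\!]$. So the $b$-derivative of the objective in (3) is $\nu_y(\sum_j\sigma(f_j+b)-k)$. It increases from $-\nu_yk$ to $\nu_y(c-k)$ with positive derivative. This proves (4), and $b(f,y)$ is smooth in $f$ by the implicit function theorem. Since the $b$-derivative vanishes at the minimizer, the chain rule gives part 1.

Write $\sigma_j=\sigma(f_j+b(f,y))$. By (4),
$$\sum_{p\in S_y^+}(1-\sigma_p)=\sum_{q\in S_y^-}\sigma_q\le\min\{k,c-k\}.$$
Hence $\|\nabla L_{sh}\|_1\le2\nu_y\min\{k,c-k\}\le4$. Together with $\|\nabla L_{sh}\|_\infty\le\nu_y$, this gives part 2.

Let $s_j=(\ln2)\,\sigma_j(1-\sigma_j)$. Differentiating (4) in the direction $v$ shows that $b$ changes at rate $-\sum_js_jv_j/\sum_js_j$. Therefore
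$$v^\top\nabla^2L_{sh}\,v=\nu_y\Big(\sum_js_jv_j^2-\frac{(\sum_js_jv_j)^2}{\sum_js_j}\Big).$$
This is nonnegative by Cauchy–Schwarz, so the loss is convex. By (4) and Cauchy–Schwarz,
$$\sum_js_j\le k-\sum_j\sigma_j^2\le k-\frac{k^2}c=\frac1{\nu_y}.$$
Thus $v^\top\nabla^2L_{sh}\,v\le\|v\|_\infty^2$ everywhere, and Taylor's formula gives part 3. ∎

*Proof of Lemma 2.* The first two inequalities follow from $\chi(u)\le[\![u\le0]\!]\le\ell(u/2)$. By convexity,
$$\ell\big((f_p-f_q)/2\big)\le\tfrac12\big(\ell(f_p)+\ell(-f_q)\big).$$
Averaging over pairs gives $L_{pa}(f/2,y)\le\frac12L_{u_3}(f,y)$. The weights of $cL_{u_1}$, $cL_{u_2}$ and $L_{u_4}$ are at least those of $L_{u_3}$, which settles these cases. Finally, $L_{pa}$ is shift-invariant, so $L_{pa}(f/2,y)\le\frac c2L_{u_2}(f+b\mathbf 1,y)$ for every $b$. Minimize over $b$. ∎

### A.2 Proofs of Theorems 1 and 2

**Lemma A.1 (Separable contraction).** *Let $J$ be finite, and let $\varphi_{ij}:\mathbb R\to\mathbb R$ be $\rho_{ij}$-Lipschitz for $i\le n$ and $j\in J$. For every $M>0$,*
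$$\mathbb E\sup_{\sum_j\|v_j\|^2\le M^2}\ \sum_i\epsilon_i\sum_{j\in J}\varphi_{ij}(\langle v_j,z_i\rangle)\le M\Big(\sum_{i,j}\rho_{ij}^2\|z_i\|^2\Big)^{1/2}.$$

*Proof.* Let $t>0$. Adding the nonnegative term $t(M^2-\sum_j\|v_j\|^2)$ and dropping the constraint bounds the left side by
$$tM^2+\sum_{j\in J}\mathbb E\sup_{v\in\mathbb H}\Big[\sum_i\epsilon_i\varphi_{ij}(\langle v,z_i\rangle)-t\|v\|^2\Big]. \tag{6}$$
The quadratic term makes all these suprema finite.

Scalar contraction remains valid with an additive offset [15]; we recall the argument. Fix $i$ and $j$, and condition on all signs except $\epsilon_i$. Let $A(v)$ collect the other terms in the bracket. Then
$$\begin{aligned}
\mathbb E_{\epsilon_i}\sup_v\big[A(v)+\epsilon_i\varphi_{ij}(\langle v,z_i\rangle)\big]
&\le\tfrac12\sup_{v,v'}\big[A(v)+A(v')+\rho_{ij}|\langle v-v',z_i\rangle|\big]\\
&=\mathbb E_{\epsilon_i}\sup_v\big[A(v)+\epsilon_i\rho_{ij}\langle v,z_i\rangle\big].
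\end{aligned}$$
The equality holds because symmetry in $v,v'$ lets us drop the absolute value.

Applying this for $i=1,\dots,n$ bounds the $j$-th term of (6) by
$$\mathbb E\sup_v\Big[\Big\langle v,\sum_i\epsilon_i\rho_{ij}z_i\Big\rangle-t\|v\|^2\Big]=\frac1{4t}\,\mathbb E\Big\|\sum_i\epsilon_i\rho_{ij}z_i\Big\|^2=\frac1{4t}\sum_i\rho_{ij}^2\|z_i\|^2.$$
Sum over $j$ and optimize $t$. ∎

*Proof of Theorem 2.* For $L_u$, apply Lemma A.1 with $v_j=w_j$, $M=\Lambda$ and $\rho_{ij}=\rho\beta_{y_i,j}$. This gives
$$\hat{\mathfrak R}(L_u)\le\frac{\rho\Lambda r}n\Big(\sum_i\|\beta_{y_i}\|_2^2\Big)^{1/2}.$$
For $L_{pa}$, let $J$ be the set of pairs $p<q$, and put $v_{pq}=w_p-w_q$. Then
$$\sum_{p<q}\|v_{pq}\|^2=c\|W\|^2-\Big\|\sum_jw_j\Big\|^2\le c\Lambda^2.$$
Take $\varphi_{i,pq}(u)=\alpha_{y_i}[\![y_{ip}\ne y_{iq}]\!]\,\ell(y_{ip}u)$. Exactly $1/\alpha_{y_i}$ pairs have $y_{ip}\ne y_{iq}$, so $\sum_{p<q}\rho_{i,pq}^2=\rho^2\alpha_{y_i}$. Lemma A.1 with $M=\sqrt c\,\Lambda$ yields
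$$\hat{\mathfrak R}(L_{pa})\le\frac{\rho\Lambda r}{n}\Big(\sum_ic\,\alpha_{y_i}\Big)^{1/2}=\rho\Lambda r\sqrt{\hat\nu/n}. \tag{7}$$
Take expectations and use Jensen's inequality. ∎

*Proof of Theorem 1.* Inequality (7) uses only the Lipschitz property of the base loss. Let $\tilde L$ be the pairwise loss with base $\min\{1,\ell(u/2)\}$, which is $\rho/2$-Lipschitz. Then $\tilde L$ takes values in $[0,1]$ and $L^r\le\tilde L$. Lemma 2 gives $\tilde L\le\frac12L$ for every $L\in\mathcal L$. Apply (5) and (7) to $\tilde L$. For the last assertion, use the base $\min\{1,\ell(u)\}$ instead. ∎

### A.3 Proof of Theorem 3

Put $a=\Lambda r/\sqrt n\le1/\sqrt2$. Convexity gives $\ell(z)\le1-\rho_0z$ on $[0,1]$. For a unit vector $u\in\mathbb R^c$, let $f$ be the linear predictor that equals $au$ at the sampled points and $0$ at the other points $r\mathbf e_i$. Then $\|W\|^2\le na^2/r^2=\Lambda^2$.

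The unsampled points have total mass $\omega\ge1-n/d$, and every loss satisfies
$$R_L(f)-\hat R_L(f)=\omega\big(L(0,y)-L(au,y)\big).$$
For $L_u$, choose $u_j=y_j\beta_{y,j}/\|\beta_y\|_2$. The difference in parentheses is then at least $\rho_0a\|\beta_y\|_2$.

For $L_{pa}$, choose the vector $u$ associated in this way with $L_{u_3}$. Every relevant–irrelevant pair has $u_p-u_q=\sqrt{\nu_y}$, and $a\sqrt{\nu_y}\le1$. The difference is therefore at least $\rho_0a\sqrt{\nu_y}$.

For the last two claims, keep this $u$ and let $0<a'<a$. Give the sampled points the scores $a'u$ and the others the scores $-\eta u$, with $\eta>0$ small enough that $f\in\mathcal F$. Every pair is reversed at the unsampled points, so $R^{pr}(f)\ge1-n/d$. Also
$$\tfrac12\hat R_{u_3}(f)\le1-\tfrac12\rho_0a'\sqrt{\nu_y},\qquad\hat R_{pa}(f)\le1-\rho_0a'\sqrt{\nu_y}.$$
Let $a'\uparrow a$. ∎

### A.4 Proof of Theorem 4

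Let $\mathcal B$ be the Euclidean unit ball of a finite-dimensional space carrying a second norm $\|\cdot\|_X$. Let $e_m$ be the infimum of the radii at which fewer than $2^{2^m}$ balls of $\|\cdot\|_X$ cover $\mathcal B$. We use two known results.

**Chaining on a Euclidean ball** (Talagrand [17, §2.2 and §4.1]; see also [18, §1 and §4], with $q=2$). If a centered process satisfies $\Pr(|Z_W-Z_{W'}|>t\|W-W'\|_X)\le2e^{-t^2/2}$ for all $t>0$, then
$$\mathbb E\sup_{W\in\mathcal B}Z_W\le C\Big(\sum_{m\ge0}2^me_m^2\Big)^{1/2}. \tag{8}$$

**Dual Sudakov inequality** [16, §3.3]. If $G$ is a standard Gaussian vector, then $\mathcal B$ has an $\eta$-net in $\|\cdot\|_X$ of log-cardinality at most $C(\mathbb E\|G\|_X/\eta)^2$.

**Step 1: reduction.** We may assume that some $z_i\ne0$, and project each $w_j$ onto the span of the $z_i$. Choose orthonormal coordinates on this span in which $\sum_iz_iz_i^\top$ is diagonal, with entries $\xi_1\ge\dots\ge\xi_D>0$. Put $\xi_l=0$ for $l>D$, and $T=\sum_l\xi_l\le nr^2$.

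Let $\mathcal B$ be the Frobenius unit ball of $c\times D$ matrices, and define
$$\|W\|_X^2=\sum_i\|Wz_i\|_\infty^2.$$
By Hoeffding's inequality, $Z_W=(\mu\Lambda)^{-1}\sum_i\epsilon_iL(\Lambda Wz_i,y_i)$ satisfies the hypothesis of (8). So it suffices to prove
$$\sum_m2^me_m^2\le CT\ln^2c. \tag{9}$$

Split the columns into blocks $I_s=\{l:2^s\le l<2^{s+1}\}$ for $s\ge0$, and put $a_s=(2^s\xi_{2^s})^{1/2}$. Since the $\xi_l$ are non-increasing, $\sum_sa_s^2\le2T$. If $U$ is supported on the columns $l\ge2^s$, then
$$\|U\|_X\le\Big(\sum_i\|Uz_i\|_2^2\Big)^{1/2}\le2^{-s/2}a_s\|U\|_F. \tag{10}$$

**Step 2: a net at scale $m$.** Put $h=2\lceil\log_2c\rceil$ and fix $m\ge0$. We approximate three groups of blocks of $W\in\mathcal B$ separately.

*Blocks $s<m-h$.* Block $s$ has dimension at most $c2^s$. By the volumetric bound, its unit ball has a Frobenius $2^{s-m}$-net whose base-2 log-cardinality is at most $c2^s(m-s+2)$. For $j=m-s>h$ we have $c\le2^{j/2}$. So the log-cardinalities sum to at most
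$$2^m\sum_{j\ge1}(j+2)2^{-j/2}\le C2^m.$$
By (10), the error on block $s$ is at most $2^{-m/2}\,2^{-(m-s)/2}a_s$.

*Blocks $m-h\le s<m$.* Let $T_m$ be the sum of the $\xi_l$ over these blocks. Let $G$ be a standard Gaussian matrix supported on their columns. Each $Gz_i$ has $c$ centered Gaussian coordinates of a common variance, and these variances sum over $i$ to $T_m$. Hence $\mathbb E\|G\|_X^2\le CT_m\ln c$. The dual Sudakov inequality gives a net of log-cardinality at most $2^m$ and error at most $C2^{-m/2}\sqrt{T_m\ln c}$.

*Blocks $s\ge m$.* Approximate this part by zero. By (10), the error is at most $2^{-m/2}a_m$.

**Step 3: summation.** The combined net has log-cardinality at most $C2^m$. So for an absolute integer $m_0$,
$$2^{m/2}e_{m+m_0}\le\sum_{s\le m}2^{-(m-s)/2}a_s+C\sqrt{T_m\ln c}.$$
By Young's convolution inequality, the squares of the first term sum over $m$ to at most $CT$. Each block contributes to exactly $h$ of the $T_m$, so the squares of the second term sum to at most $ChT\ln c$. For $m<m_0$, use $e_m\le\sqrt{\xi_1}\le\sqrt T$. This proves (9).

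The claim for $L_{sh}$ follows from Lemma 1(2). ∎

## Appendix B: Consistency Analyses

Fix $x$ and put $\tau_j=\mathbb E[\nu_y[\![y_j=1]\!]\mid x]$. The conditional partial ranking regret is [3, Lemma 3.1]
$$Reg^{pr}(f\mid x)=\frac1c\sum_{(p,q):\,\tau_p>\tau_q}(\tau_p-\tau_q)\,\chi(f_p-f_q). \tag{11}$$
To check this, let $\Delta_{pq}=\mathbb E[\alpha_y[\![y_p=1,y_q=-1]\!]\mid x]$. The pair $\{p,q\}$ contributes $\Delta_{pq}\chi(f_p-f_q)+\Delta_{qp}\chi(f_q-f_p)$ to the conditional risk. We have $\chi(u)+\chi(-u)=1$ and $\Delta_{pq}-\Delta_{qp}=(\tau_p-\tau_q)/c$. So $f=\tau$ minimizes every contribution, and (11) follows.

### B.1 Proofs of Theorem 5 and Corollary 1

*Proof of Theorem 5.* Put $\phi_j^\pm=\mathbb E[\beta_y^\pm[\![y_j=\pm1]\!]\mid x]$. For the three base losses, the Bayes score of label $j$ is a strictly increasing function of $\phi_j^+/\phi_j^-$. By [1, Proposition B.1], $L_u$ is consistent if and only if, for every conditional distribution and all $p\ne q$,
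$$\tau_p>\tau_q\ \Longrightarrow\ D_{pq}:=\phi_p^+\phi_q^--\phi_p^-\phi_q^+>0. \tag{12}$$
The base of the logistic loss does not affect this criterion.

If $\beta_y^\pm=\gamma^\pm\alpha_y$, then $D_{pq}=c^{-2}\gamma^+\gamma^-\,\mathbb E[\nu_y\mid x]\,(\tau_p-\tau_q)$, so (12) holds.

Conversely, assume (12) and put $\gamma_y^\pm=\beta_y^\pm/\alpha_y$. First suppose that neither of $S_y^+$ and $S_{y'}^+$ contains the other. Pick $p\in S_y^+\setminus S_{y'}^+$ and $q\in S_{y'}^+\setminus S_y^+$. Let $y''$ have relevant set $\{p,q\}$; it lies in $\mathcal Y$ because $c\ge3$.

For $w,u>0$, give $y,y',y''$ probabilities proportional to $w/\alpha_y$, $1/\alpha_{y'}$ and $u/\alpha_{y''}$. Then $\tau_p-\tau_q$ has the sign of $w-1$, and $D_{pq}$ is a positive multiple of
$$(w\gamma_y^++u\gamma_{y''}^+)\,w\gamma_y^--(\gamma_{y'}^++u\gamma_{y''}^+)\,\gamma_{y'}^-.$$
By (12), this expression is positive for $w>1$ and negative for $w<1$. It therefore vanishes at $w=1$ for every $u>0$. The coefficient of $u$ gives $\gamma_y^-=\gamma_{y'}^-$, and the constant term then gives $\gamma_y^+=\gamma_{y'}^+$.

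If instead $S_y^+\subsetneq S_{y'}^+$, the relevant set of $-y$ is incomparable with both. Apply the first case twice. ∎

*Proof of Corollary 1.* Let $\gamma=\max\{\gamma^+,\gamma^-\}$. If $|S_y^+|=\lfloor c/2\rfloor$, then $\nu_y\le4c/(c^2-1)\le9/(2c)$. Also
$$1=L^r(0,y)\le L_u(0,y)\le\gamma\nu_y,$$
so $\gamma\ge2c/9$.

Now choose $y$ with $c-1$ labels of the sign that attains $\gamma$. Then $\|\beta_y\|_2\ge\gamma/\sqrt{c-1}\ge2\sqrt c/9$. Apply Theorem 3 with $d=10n$. ∎

### B.2 Proof of Theorem 6

Fix $x$ and let $g=\mathbb E[\nabla L_{sh}(f,y)\mid x]$. By Lemma 1(1),
$$g_j=\psi(f_j)-\tau_j,\qquad\text{where }\psi(z)=\mathbb E\big[\nu_y\,\sigma(z+b(f,y))\mid x\big].$$
The function $\psi$ is increasing and is the same for all labels. So $f_p\le f_q$ implies
$$\tau_p-\tau_q\le g_q-g_p\le|g_p|+|g_q|.$$
Only pairs with $f_p\le f_q$ contribute to (11), and each label lies in at most $c-1$ of them. Hence $Reg^{pr}(f\mid x)\le\|g\|_1$.

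Let $v=-\|g\|_1\operatorname{sign}(g)$, which is a measurable function of $x$. Lemma 1(3) gives
$$\mathbb E[L_{sh}(f+v,y)\mid x]\le\mathbb E[L_{sh}(f,y)\mid x]-\tfrac12\|g\|_1^2.$$
We may assume $R_{sh}(f)<\infty$. Integrating over $x$ gives $Reg_{sh}(f)\ge\frac12\mathbb E\|g\|_1^2$. By Jensen's inequality,
$$Reg^{pr}(f)\le\mathbb E\|g\|_1\le\sqrt{2Reg_{sh}(f)}.\qquad∎$$

### B.3 Proof of Proposition 1

Use a single input and split the labels into two equal halves. With probability $\frac12$, the only relevant label is a uniform member of the first half. Otherwise, the only irrelevant label is a uniform member of the second half.

Then $\nu_y=c/(c-1)$ always, and the label marginals on the two halves are $\frac12\pm\frac1c$. At $f=0$, (11) gives $Reg^{pr}=c/(4(c-1))\ge\frac14$.

The logistic regret of each label is a Bernoulli Kullback–Leibler divergence divided by $\ln2$. Since $\mathrm{KL}(\frac12+t\,\|\,\frac12)\le4t^2$,
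$$c\,Reg_{u_2}(0)\le\frac{c^2}{c-1}\cdot\frac4{c^2\ln2}\le\frac6{c-1}.\qquad∎$$

### B.4 Proof of Theorem 7

**Part 1.** We use the replace-one stability argument of [19]. By Lemma 1(2), the loss on $(x_i,y_i)$ is convex and $\mu_i$-Lipschitz in $W$, with $\mu_i=2r\sqrt{\nu_{y_i}}$.

Let $W$ be the output on $S$. Let $W'$ be the output after the first example is replaced by an independent copy, whose Lipschitz constant is $\mu'$. Both objectives are $2\lambda$-strongly convex. Adding their optimality inequalities gives
$$2\lambda\|W-W'\|^2\le\frac{\mu_1+\mu'}n\|W-W'\|.$$
By exchangeability,
$$\mathbb E\big[R_{sh}(\hat f)-\hat R_{sh}(\hat f)\big]=\mathbb E\big[L_{sh}(f_{W'}(x_1),y_1)-L_{sh}(f_W(x_1),y_1)\big]\le\frac{\mathbb E\,\mu_1(\mu_1+\mu')}{2\lambda n}\le\frac{4r^2\bar\nu}{\lambda n}.$$
Also $\mathbb E\hat R_{sh}(\hat f)\le R_{sh}(f)+\lambda\Lambda^2$ for every $f\in\mathcal F$. Theorem 6 and Jensen's inequality now give the stated bound.

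For the convergence claim, it suffices to show that $A_\Lambda\to0$ as $\Lambda\to\infty$. Setting a measurable $f$ to zero wherever $\|f\|_\infty>M$ raises its risk by at most $\max_yL_{sh}(0,y)\Pr(\|f\|_\infty>M)$, which tends to zero as $M\to\infty$. A bounded predictor can be approximated in $L^1$ by kernel predictors, and the risks converge because the loss is Lipschitz.

**Part 2.** The upper bound is part 1 with $A_\Lambda=0$ and the stated $\lambda$, since $\sqrt8\le3$. For the lower bound we use Assouad's method [20]. Write $\nu=\nu_k$ and set
$$a=\Big(\frac{\nu\Lambda^2r^2}{1600\,n}\Big)^{1/4},\qquad m=\Big\lceil\frac{22na^2}{\nu c}\Big\rceil,\qquad h=\lfloor c/2\rfloor.$$
The conditions on $n$ give $a^2\le\frac1{40}$ and $22na^2/(\nu c)\ge1$. Since $\nu c\ge4$, it follows that
$$a\le\tfrac14,\qquad m\le\frac{44na^2}{\nu c}\le n\le d.$$

**Step 1: the distributions.** Fix $h$ disjoint pairs of labels. A parameter $\theta\in\{\pm1\}^{m\times h}$ names, for each $i\le m$, a *favoured* member of each pair. Under $P_\theta$, the input is uniform on $\{r\mathbf e_1,\dots,r\mathbf e_m\}$.

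Given $x=r\mathbf e_i$, first draw a uniform $k$-subset of the labels. For each pair with exactly one member in the subset, independently redraw which member it is, choosing the favoured one with probability $(1+a)/2$. The resulting set is $S_y^+$.

A given pair has exactly one member in the subset with probability $2\zeta$, where
$$\zeta=\frac{k(c-k)}{c(c-1)}=\frac1{\nu(c-1)}.$$
Let $\eta_0=k/c$. The marginal $\eta_j=P_\theta(y_j=1\mid x)$ equals $\eta_0+a\zeta$ for favoured labels and $\eta_0-a\zeta$ for their partners. It equals $\eta_0$ for the unpaired label, if there is one.

**Step 2: $P_\theta\in\mathcal P_k$.** On the support, define
$$f_j^*=\log_2\frac{\eta_j}{1-\eta_j}-\log_2\frac{\eta_0}{1-\eta_0}.$$
Since $\sum_j\eta_j=k$, equation (4) gives $\sigma(f_j^*+b(f^*,y))=\eta_j$ for every $y$ that occurs. The gradient of the conditional risk therefore vanishes. By convexity, $f^*$ is a Bayes predictor for $L_{sh}$.

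We have $|\eta_j-\eta_0|\le2a\,\eta_0(1-\eta_0)$. Using $|\ln(1+t)|\le2|t|$ for $|t|\le\frac12$, we get $|f_j^*|\le4a/\ln2\le6a$. So $f^*=f_W$ on the support, with
$$\|W\|^2\le\frac{36a^2cm}{r^2}\le\frac{1584\,na^4}{\nu r^2}\le\Lambda^2.$$
Also $\bar\nu=\nu_k$, so $P_\theta\in\mathcal P_k$.

**Step 3: testing.** Suppose that $\theta$ and $\theta'$ differ in one entry. Then
$$\mathrm{KL}(P_\theta^n\,\|\,P_{\theta'}^n)\le\frac{2\zeta n}m\,a\ln\frac{1+a}{1-a}\le\frac{32na^2}{3\nu cm}\le\frac12.$$
Here we used $\zeta\le2/(\nu c)$ and $\ln\frac{1+a}{1-a}\le\frac83a$. By Pinsker's inequality, the total variation distance is at most $\frac12$.

Fix any learner, possibly randomized. Call a pair *missed* at $r\mathbf e_i$ if its favoured label is scored no higher than its partner. Every output misses the pair under at least one of the two values of the corresponding entry of $\theta$. So the two miss probabilities sum to at least $\frac12$. Let $N_i$ be the number of pairs missed at $r\mathbf e_i$. For uniform $\theta$, we obtain $\mathbb EN_i\ge h/4$.

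**Step 4: from misses to regret.** Let $(p,q)$ and $(p',q')$ be missed pairs, possibly equal, with $p$ and $p'$ favoured. Then $(f_p-f_{q'})+(f_{p'}-f_q)\le0$, and hence
$$\chi(f_p-f_{q'})+\chi(f_{p'}-f_q)\ge1.$$
Summing over ordered choices of two missed pairs shows that the sum of $\chi(f_p-f_q)$, over all favoured labels $p$ and all partners $q$, is at least $N_i^2/2$.

Each such $(p,q)$ has $\tau_p-\tau_q=2a\zeta\nu=2a/(c-1)$. By (11), the conditional regret at $r\mathbf e_i$ is at least $aN_i^2/(c(c-1))$. By Jensen's inequality, the expected regret averaged over $\theta$ is at least
$$\frac{a\,h^2}{16\,c(c-1)}\ge\frac a{96}\ge\frac1{610}\Big(\frac{\Lambda^2r^2\nu}n\Big)^{1/4}.$$
Some $\theta$ has expected regret at least this average. ∎
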